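\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathscr{L}}

\title{An Optimal Execution Problem with General\\ Permanent and Temporary Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Kato's optimal execution problem for a non-decreasing continuous utility of polynomial growth. The permanent impact may be any continuous non-negative function vanishing at zero, and we add a continuous non-negative temporary impact with a limit, possibly infinite, at infinity. We prove the Bellman principle and continuity for positive horizons, and we identify the limit at the time origin. For superlinear permanent impact, the value function is the unique viscosity solution of the Hamilton--Jacobi--Bellman equation with the natural boundary data. This removes the non-degeneracy, quadratic growth and shape hypotheses of the earlier theorems. Without temporary impact, superlinearity is also necessary for the boundary value problem to have a continuous solution for every utility. For all the impact functions considered, a normalised equation characterises the value function. We also compute the value for a risk-neutral trader in a Black--Scholes market with falling expected price, for every size of the initial holding.
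\end{abstract}

\section{Introduction}

A large trader who sells a security lowers its price. The problem of scheduling sales under this market impact (MI) goes back to Bertsimas and Lo \cite{BL} and Almgren and Chriss \cite{AC}. Kato \cite{K14} introduced a continuous-time model in which selling at speed $\zeta$ adds the drift $-g(\zeta)$ to the log-price, with $g$ convex and $C^1$. He proved that the value function $V$ is continuous except possibly at the time origin, and that it satisfies the Bellman principle. He also showed that $V$ is a viscosity solution of the Hamilton--Jacobi--Bellman equation (HJB), provided that $g'$ increases strictly to infinity and
\begin{equation}\label{ND}
\liminf_{\varepsilon\downarrow0}\frac{V_t(w,\varphi,s+\varepsilon)-V_t(w,\varphi,s)}{\varepsilon}>0
\end{equation}
at all interior points. Here $w$, $\varphi$ and $s$ denote cash, holdings and price. His uniqueness theorem requires in addition
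\begin{equation}\label{QG}
\liminf_{\zeta\to\infty}g'(\zeta)/\zeta>0 .
\end{equation}

The closest later work is \cite{K17}, which treats S-shaped $g$ with $g'(\infty)=\infty$ and retains both \eqref{ND} and \eqref{QG}. Ishitani and Kato \cite{IK} proved continuity and the Bellman principle for convex MI with L\'evy noise, and derived the HJB of that model formally. None of these papers treats temporary MI. For that case, the Bellman principle and the results that depend on it are left open in \cite[Remark 2]{K14}.

Both hypotheses are restrictive. Condition \eqref{ND} concerns the unknown function, and it fails for the capped utility $\min\{w,1\}$. Condition \eqref{QG} excludes $g(\zeta)=\zeta^p$ for $1<p<2$. We remove both. In the original model, we show that the HJB with its boundary conditions has a continuous solution for every utility if and only if $g(\zeta)/\zeta\to\infty$. In that case $V$ is the only such solution of polynomial growth. No convexity, monotonicity or differentiability of $g$ is needed.

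We also include temporary MI. The analogous dichotomy holds except in one regime, described in Remark \ref{rem_S}, and a normalised HJB characterises $V$ in all regimes. For Lipschitz utilities we strengthen continuity at positive times to local Lipschitz continuity, and under strong MI we give a rate at the time origin.

The main difficulty is that the Hamiltonian is discontinuous, and may be infinite, where $\partial_sV=0$. We treat these points with a new inequality, Proposition \ref{scale}(ii). It says that shortening the horizon by a fraction $h$ is compensated by raising the log-price by $h^{2/3}$, up to an error smaller than any power of $h$. This forces $\partial_tV\le0$ wherever $\partial_sV=0$, in the viscosity sense, which is enough for the subsolution property.

Several of our tools are known. Scaling has long been used to obtain regularity in time; see \cite{BC} for homogeneous evolution equations and \cite{JLL} for American options. Normalising a Bellman equation with unbounded controls goes back to Krylov \cite{Kr}, and Motta and Sartori \cite{MS1,MS2} treat finite fuel problems in this spirit. Like \cite{K14}, we obtain the Bellman principle by Nisio's method \cite{N}.

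Section \ref{model} describes the model and Section \ref{results} states the main results. Section \ref{examples} treats the risk-neutral problem, including the range of holdings left open in \cite{K14,K17}. Section \ref{concl} contains concluding remarks, and the proofs are in Section \ref{proofs}.

\section{The Model}\label{model}

Let $B$ be a one-dimensional Brownian motion on a filtered space $(\Omega,\mathcal F,(\mathcal F_r)_{0\le r\le1},P)$ satisfying the usual conditions. We call this a stochastic basis. Let $b,\sigma:\R\to\R$ be bounded and Lipschitz continuous. The permanent MI function $g$ and the temporary MI function $\tilde g$ are subject to the following standing assumption.
\begin{itemize}
\item[{[A]}] The functions $g,\tilde g:[0,\infty)\to[0,\infty)$ are continuous, $g(0)=0$, and $\beta=\lim_{\zeta\to\infty}\tilde g(\zeta)$ exists in $[0,\infty]$.
\end{itemize}
We put
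\[
f(\zeta)=\zeta e^{-\tilde g(\zeta)}\in[0,\zeta],\qquad
\alpha=\liminf_{\zeta\to\infty}\frac{g(\zeta)}{\zeta}\in[0,\infty].
\]

Let $\cA_t(\varphi)$ be the set of bounded, non-negative, progressively measurable processes $(\zeta_r)_{r\le t}$ with $\int_0^t\zeta_r\,dr\le\varphi$ a.s. The state space is $D=\R\times[0,\infty)^2$, with interior $D^\circ$. Starting from $z=(w,\varphi,s)\in D$, the state $Z_r=(W_r,\varphi_r,S_r)$ evolves by
\begin{equation}\label{state}
\begin{gathered}
dW_r=f(\zeta_r)S_r\,dr,\qquad d\varphi_r=-\zeta_r\,dr,\qquad S_r=e^{X_r},\\
dX_r=\sigma(X_r)\,dB_r+b(X_r)\,dr-g(\zeta_r)\,dr .
\end{gathered}
\end{equation}
If $s=0$, we set $S\equiv0$. We write $S^0$ for the price when $\zeta\equiv0$.

Put $D_R=\{z\in D: w\ge-R,\ \varphi\le R\}$. A function $v$ on $D$ or on $[0,1]\times D$ has \emph{polynomial growth} if for each $R$ there are $C,m$ with $|v|\le C(1+|w|+s)^m$ whenever $z\in D_R$. Let $\cC$ be the set of continuous functions on $D$ that have polynomial growth and are non-decreasing in each variable. For $u\in\cC$ the value function is
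\[
V_t(z)=Q_tu(z)=\sup_{\zeta\in\cA_t(\varphi)}\E[u(Z_t)] .
\]
The quantitative statements use a Lipschitz condition on $u$.
\begin{itemize}
\item[{[L]}] For each $R$ there are $C,m$ such that $|u(z)-u(z')|\le C(1+|z|+|z'|)^m|z-z'|$ on $D_R$.
\end{itemize}

\begin{remark}
The model of \cite{K14} is the case where $\tilde g=0$ and $g$ is convex and $C^1$, and then $\alpha=g'(\infty)$. The form of the temporary MI in \eqref{state} is the one proposed in \cite[Remark 2]{K14}. Our growth condition places no restriction as $w\to-\infty$, so $u=-e^{-w}$ belongs to $\cC$ and satisfies [L].
\end{remark}

\section{Main Results}\label{results}

Theorems \ref{conti}--\ref{unique} below strengthen, in the same order, the four theorems in Section 3 of \cite{K14}. We begin with continuity. If $\alpha+\beta=\infty$, put $Ju=u$. Otherwise put
\begin{equation}\label{J}
Ju(w,\varphi,s)=\max_{0\le\nu\le\varphi}
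u\Big(w+se^{-\beta}\int_0^\nu e^{-\alpha y}dy,\ \varphi-\nu,\ se^{-\alpha\nu}\Big).
\end{equation}
For $\beta=0$ this is the operator that appears in \cite{K14}; see also \cite{LL}. Define also
\[
\rho(t)=\sup_{\zeta\ge0}\frac{f(\zeta)}{t^{-1}+\zeta+g(\zeta)},\qquad 0<t\le1 .
\]

\begin{thm}\label{conti}
Let $u\in\cC$ and let $K\subset D$ be compact.
\begin{itemize}
\item[\rm(i)] $V$ is continuous on $(0,1]\times D$, and $V_t\to Ju$ uniformly on $K$ as $t\downarrow0$. In particular, $V$ is continuous on $[0,1]\times D$ for every $u\in\cC$ if and only if $\alpha+\beta=\infty$.
\item[\rm(ii)] Under {\rm[L]}, there is $C$ such that for $t,t'\in(0,1]$ and $z,z'\in K$,
\[
|V_t(z)-V_{t'}(z')|\le C\big(|z-z'|+|\log(t/t')|\big).
\]
\item[\rm(iii)] If $\alpha+\beta=\infty$, then $\rho(t)\to0$ as $t\downarrow0$, and under {\rm[L]}
\[
-C\sqrt t\le V_t-u\le C\big(\sqrt t+\rho(t)\big)\quad\text{on }K .
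\]
For $u=w$ and each $z\in D^\circ$, the ratio $(V_t(z)-w)/\rho(t)$ lies between two positive constants for $t\in(0,1]$.
\end{itemize}
\end{thm}

For example, if $g(\zeta)=\zeta^p$ with $p>1$ and $\tilde g=0$, then $\rho(t)$ is of exact order $t^{1-1/p}$.

\begin{thm}\label{semi}
$Q_t$ maps $\cC$ into itself, and $Q_{t+r}=Q_tQ_r$ for $t,r\ge0$ with $t+r\le1$.
\end{thm}

Next we turn to the HJB. Put $\hat\sigma(s)=s\sigma(\log s)$, $\hat b(s)=s\{b(\log s)+\sigma(\log s)^2/2\}$ and
\[
\cL^\zeta=\tfrac12\hat\sigma(s)^2\partial_s^2+\hat b(s)\partial_s
+f(\zeta)s\,\partial_w-\zeta\,\partial_\varphi-g(\zeta)s\,\partial_s .
\]
On $(0,1]\times D^\circ$ we consider the equation
\begin{equation}\label{HJB}
\partial_tv-\sup_{\zeta\ge0}\cL^\zeta v=0
\end{equation}
and its normalised form
\begin{equation}\label{NHJB}
G[v]:=\inf_{\zeta\ge0}\frac{\partial_tv-\cL^\zeta v}{1+\zeta+g(\zeta)}=0 .
\end{equation}
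An upper semicontinuous function $v$ is a viscosity subsolution if the left side, evaluated on $\psi$, is $\le0$ whenever $\psi\in C^{1,2}$ and $v-\psi$ has a local maximum relative to $(0,1]\times D^\circ$. Supersolutions are defined symmetrically, and a solution is a continuous function that is both. The supremum in \eqref{HJB} may be $+\infty$. We do \emph{not} replace it by a semicontinuous envelope.

The two equations have the same supersolutions, and every subsolution of \eqref{HJB} is a subsolution of \eqref{NHJB}. The converse fails: $v=t$ solves \eqref{NHJB} but not \eqref{HJB}. For \eqref{HJB} we use the following strength condition on the MI.
\begin{itemize}
\item[{[S]}] $\sup_{\zeta\ge0}\{f(\zeta)-\varepsilon g(\zeta)\}<\infty$ for every $\varepsilon>0$.
\end{itemize}

\begin{remark}\label{rem_S}
Condition [S] holds if $\alpha=\infty$, or if $\alpha>0$ and $\beta=\infty$, because then $f/g\to0$. It also holds if $f$ is bounded, for instance when $\tilde g$ is a positive power. It fails if $\alpha+\beta<\infty$, as one sees along a sequence $\zeta_k\to\infty$ with $g(\zeta_k)/\zeta_k\to\alpha$. Hence, \emph{unless $(\alpha,\beta)=(0,\infty)$, condition {\rm[S]} is equivalent to $\alpha+\beta=\infty$.} The exceptional pair cannot occur if $\tilde g=0$, or if $g$ is convex and not identically zero.
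\end{remark}

\begin{thm}\label{visc}
Let $u\in\cC$.
\begin{itemize}
\item[\rm(i)] $V$ is a viscosity solution of \eqref{NHJB}.
\item[\rm(ii)] Under {\rm[S]}, $V$ is a viscosity solution of \eqref{HJB}.
\end{itemize}
\end{thm}

The lateral boundary conditions are those of \cite{K14}:
\begin{equation}\label{lateral}
v(t,w,0,s)=\E[u(w,0,S^0_t)],\qquad v(t,w,\varphi,0)=u(w,\varphi,0).
\end{equation}

\begin{thm}\label{unique}
Let $v$ and $v'$ be functions of polynomial growth on $[0,1]\times D$, upper and lower semicontinuous respectively. Suppose that $v$ is a subsolution and $v'$ a supersolution of \eqref{NHJB}, and that $v\le v'$ on $\{t=0\}\cup\{\varphi=0\}\cup\{s=0\}$. Then $v\le v'$ everywhere.

Consequently, for $u\in\cC$, there is exactly one continuous function of polynomial growth on $[0,1]\times D$ that solves \eqref{NHJB}, satisfies \eqref{lateral} and equals $Ju$ at $t=0$. It coincides with $V$ for $t>0$. Under {\rm[S]} we have $Ju=u$, and the same statement holds for \eqref{HJB}.
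\end{thm}

Together these results give a sharp criterion.

\begin{cor}\label{dich}
Assume $(\alpha,\beta)\ne(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\alpha+\beta=\infty$.
\item[\rm(b)] For every $u\in\cC$, equation \eqref{HJB} has a viscosity solution that is continuous and of polynomial growth on $[0,1]\times D$, satisfies \eqref{lateral} and equals $u$ at $t=0$.
\end{itemize}
When they hold, the solution is unique and equals $V$.
\end{cor}

\section{Examples}\label{examples}

In this section $u=w$, $b\equiv-\mu$ and $\sigma$ is constant, with $\tilde\mu=\mu-\sigma^2/2>0$. For $\lambda,c\ge0$ put
\[
\Psi(\lambda,c)=\int_0^\infty\sup_{\zeta\ge0}
\frac{\big(f(\zeta)e^{-\xi}-\lambda\zeta-c\big)^+}{\tilde\mu+g(\zeta)}\,d\xi\in[0,\infty].
\]

\begin{thm}\label{formula}
In this setting, for all $g,\tilde g$ satisfying {\rm[A]}, all $t\in(0,1]$ and all $z\in D^\circ$,
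\[
V_t(w,\varphi,s)=w+s\min_{\lambda,c\ge0}\{\lambda\varphi+ct+\Psi(\lambda,c)\}.
\]
\end{thm}

\subsection{Log-Linear Impact}

Let $g(\zeta)=a\zeta$ with $a>0$, and let $\tilde g=0$. It is known that $V_t=w+s(1-e^{-a\varphi})/a$ for $t>0$; see \cite[Section 5.1]{K14}. Thus $\partial_tV=0$, whereas
\[
\cL^\zeta V=-\tilde\mu s(1-e^{-a\varphi})/a<0
\]
on $D^\circ$ for every $\zeta$. So $V$ does not solve \eqref{HJB}, and [S] cannot simply be deleted from Theorem \ref{visc}(ii).

\subsection{Log-Quadratic Impact}

Let $g(\zeta)=a\zeta^2$ with $a>0$, and let $\tilde g=0$. For $y=e^{-\xi}>\lambda$, the supremum in $\Psi$ is the positive root $k$ of $\tilde\mu k^2+ck=(y-\lambda)^2/(4a)$. Hence
\[
V_t=w+s\min_{0\le\lambda\le1,\ c\ge0}\Big\{\lambda\varphi+ct+\frac1{2\tilde\mu}\int_\lambda^1
\Big(\sqrt{c^2+\tfrac{\tilde\mu}{a}(y-\lambda)^2}-c\Big)\frac{dy}{y}\Big\}.
\]
Minimising along the edges $c=0$ and $\lambda=0$ gives, respectively,
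\[
\frac{1-e^{-2\sqrt{a\tilde\mu}\,\varphi}}{2\sqrt{a\tilde\mu}}
\qquad\text{and}\qquad
\frac{\sqrt{1-e^{-2\tilde\mu t}}}{2\sqrt{a\tilde\mu}} .
\]
These are the expressions obtained in \cite[Section 5.2]{K14} for small and for large holdings. The formula above also covers the intermediate range, which was treated there numerically.

\section{Concluding Remarks}\label{concl}

The qualitative theory of this model depends only on the behaviour of the MI at high speed. Neither the shape of $g$ nor the non-degeneracy of $V$ plays a role.

One case is not completely settled. If $(\alpha,\beta)=(0,\infty)$ and [S] fails, then $V$ is continuous on $[0,1]\times D$ and is characterised by \eqref{NHJB}, but we do not know whether it always solves \eqref{HJB}. We have also not considered convergence from discrete-time models, or the random MI of \cite{IK}.

\section{Appendix: Proofs}\label{proofs}

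\subsection{Preliminaries}

For a process $Y$ on $[0,t]$, write $Y^*=\sup_{r\le t}|Y_r|$. The norm of $L^p(P)$ is $\|\cdot\|_p$. For $\theta\in[1/2,1]$, $x\in\R$ and a bounded progressively measurable process $\gamma\ge0$, let $X^{\theta,x,\gamma}$ solve
\[
dX_r=\sqrt\theta\,\sigma(X_r)\,dB_r+\theta b(X_r)\,dr-\gamma_r\,dr,\qquad X_0=x .
\]
Put $\Gamma_r=\int_0^r\gamma_v\,dv$ and $N=X^{\theta,x,\gamma}-x+\Gamma$. The log-price in \eqref{state} is $X^{1,\log s,g(\zeta)}$.

\begin{lem}\label{sde}
For $p\ge2$ the following hold, with $C_p$ depending only on $p$, $b$ and $\sigma$.
\begin{itemize}
\item[\rm(a)] $\|e^{N^*}\|_p\le C_p$ and $\|\sup_{r_0\le r\le r_1}|N_r-N_{r_0}|\|_p\le C_p\sqrt{r_1-r_0}$.
\item[\rm(b)] $\|(X^{\theta,x,\gamma}-X^{\theta',x',\gamma'})^*\|_p\le C_p\big(|\theta-\theta'|+|x-x'|+\|(\Gamma-\Gamma')^*\|_p\big)$.
\item[\rm(c)] If $x\ge x'$ and $\gamma\le\gamma'$, there is a positive process $\mathcal E$ with $\|(1/\mathcal E)^*\|_p\le C_p$ such that $X^{\theta,x,\gamma}-X^{\theta,x',\gamma'}\ge(x-x')\mathcal E$.
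\end{itemize}
\end{lem}

\begin{proof}
Since $N$ is an It\^o process with bounded coefficients, (a) follows from Doob's inequality for exponential martingales and the Burkholder--Davis--Gundy inequality. The latter and Gronwall's lemma give (b).

The difference $\Delta$ in (c) satisfies
\[
d\Delta_r=\Delta_r(k_r\,dB_r+l_r\,dr)+(\gamma'_r-\gamma_r)\,dr,
\]
where $k$ and $l$ are difference quotients of $\sqrt\theta\sigma$ and $\theta b$, and so are bounded. With $\mathcal E_r=\exp(\int_0^rk\,dB+\int_0^r(l-k^2/2)\,dv)$ we get
\[
\Delta_r=\mathcal E_r\Big(x-x'+\int_0^r\mathcal E_v^{-1}(\gamma'_v-\gamma_v)\,dv\Big).
\]
The moment bound for $1/\mathcal E$ follows as in (a).
\end{proof}

We convert estimates for log-prices into estimates for prices by means of (a), H\"older's inequality and $|e^x-e^y|\le(e^x+e^y)|x-y|$. In particular, if $S$ and $\bar S$ are driven by the same strategy and start from $s$ and $s'$, then
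\begin{equation}\label{Slip}
\|(S-\bar S)^*\|_p\le C_p|s-s'| .
\end{equation}
This follows from (b) when $s/s'\in[1/2,2]$. Otherwise $s+s'\le3|s-s'|$, and it follows from (a).

Fix $u\in\cC$ and a compact set $K\subset D$. We have $S^*\le se^{N^*}$ and $w\le W_t\le w+\varphi S^*$. Hence the terminal states issued from $K$ take values in a fixed $D_R$ and are bounded in every $L^p$, uniformly over strategies. The same is true of the auxiliary random vectors used below. For any two such vectors,
\begin{equation}\label{mod}
\E|u(Z)-u(Z')|\le\omega(\|Z-Z'\|_2),
\end{equation}
where $\omega$ is non-decreasing, $\omega(0+)=0$, and $\omega$ does not depend on the strategy or the horizon. This follows from the uniform continuity of $u$ on compact sets and the Chebyshev and Cauchy--Schwarz inequalities. Under [L] we may take $\omega$ linear. We allow $\omega$ and $C$ to change from line to line. One vector \emph{dominates} another if it is at least as large in each coordinate.

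\subsection{Strategy-Restricted Value Functions}

For $0<L\le\infty$, let $\cA^L_t(\varphi)$ consist of the strategies in $\cA_t(\varphi)$ that are bounded by $L$. Let $V^L_t=Q^L_tu$ be the corresponding value function. Then $V^L\uparrow V^\infty=V$ as $L\to\infty$.

\begin{lem}\label{space}
For $0<L\le\infty$, the function $V^L$ has polynomial growth, $V^L_t\in\cC$, and
\[
|V^L_t(z)-V^L_t(z')|\le\omega(|z-z'|),\qquad z,z'\in K,
\]
uniformly in $t$ and $L$. Moreover, $V^L$ satisfies \eqref{lateral}. For $L<\infty$ it is continuous on $[0,1]\times D$.
\end{lem}

\begin{proof}
The growth bound follows from the moment bounds above. Monotonicity follows by using the same strategy from both initial points, with Lemma \ref{sde}(c) for the variable $s$. If $\varphi=0$, no sale is possible. If $s=0$, selling only lowers $\varphi$. This gives \eqref{lateral}.

Take $\zeta\in\cA^L_t(\varphi)$ and put $\zeta'_r=\zeta_r1_{\{\int_0^r\zeta\,dv<\varphi'\}}$. Then $\zeta'\in\cA^L_t(\varphi')$, $g(\zeta')\le g(\zeta)$ and
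\[
0\le\int_0^t(f(\zeta_r)-f(\zeta'_r))\,dr\le|\varphi-\varphi'| .
\]
Let $\bar S$ be the price driven by $\zeta$ from $s'$. By Lemma \ref{sde}(c), the terminal state of $\zeta'$ from $z'$ dominates
\[
\Big(w'+\int_0^tf(\zeta'_r)\bar S_r\,dr,\ \Big(\varphi'-\int_0^t\zeta_r\,dr\Big)^+,\ \bar S_t\Big).
\]
By \eqref{Slip}, this vector is within $C|z-z'|$ in $L^2$ of the terminal state of $\zeta$ from $z$. Now apply \eqref{mod} and exchange $z$ and $z'$.

Finally, let $L<\infty$ and $t'<t$. A strategy on $[0,t]$ can be restricted to $[0,t']$, and one on $[0,t']$ can be extended by zero. In both cases $\|Z_t-Z_{t'}\|_2\le C_L\sqrt{t-t'}$, so \eqref{mod} gives continuity in time.
\end{proof}

\subsection{Proof of Theorem \ref{semi}}

Fix $L<\infty$. Let $Z^{z,\zeta}$ be the state started from $z$ under the constant speed $\zeta$. For $\delta>0$ define
\[
T_\delta v(z)=\max_{0\le\zeta\le L\wedge(\varphi/\delta)}\E[v(Z^{z,\zeta}_\delta)],\qquad v\in\cC .
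\]
The expectation is continuous in $(z,\zeta)$ by Lemma \ref{sde}, \eqref{Slip} and \eqref{mod}. The constraint set is a compact interval depending continuously on $z$. Hence $T_\delta v$ is continuous and the smallest maximiser is a Borel function of $z$. As in Lemma \ref{space}, $T_\delta v\in\cC$. By uniqueness in law, $T_\delta$ does not depend on the stochastic basis.

Consider a partition with successive lengths $\delta_1,\dots,\delta_k$. A \emph{step strategy} is one that is constant on each of its intervals, with a value measurable at the left endpoint. Since the future increments of $B$ are independent of the past, backward induction shows that the supremum of the expected utility over admissible step strategies bounded by $L$ is
\begin{equation}\label{step}
T_{\delta_1}\cdots T_{\delta_k}u .
\end{equation}
Let $\pi_n$ be the partition of $[0,t]$ into $2^n$ equal intervals, and put $Q^{L,n}_t=(T_{t/2^n})^{2^n}$.

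\begin{prop}\label{approx}
Let $L<\infty$ and $t,r>0$ with $t+r\le1$. As $n\to\infty$,
\[
Q_t^{L,n}Q_r^{L,n}u\uparrow Q^L_{t+r}u .
\]
Likewise, $Q^{L,n}_tu\uparrow Q^L_tu$ for every $t\in(0,1]$. In particular, $V^L$ and $V$ do not depend on the stochastic basis.
\end{prop}

\begin{proof}
The partitions are nested. By \eqref{step}, both sequences therefore increase and are bounded by the asserted limits.

Take $\zeta\in\cA_t^L(\varphi)$. Let $\zeta^n$ be zero on the first interval of $\pi_n$. On each later interval, let it be the mean of $\zeta$ over the preceding one. Then $\zeta^n$ is an admissible step strategy, and $\zeta^n\to\zeta$ in $L^1(0,t)$ pathwise. Since $f$ and $g$ are uniformly continuous on $[0,L]$, also $f(\zeta^n)\to f(\zeta)$ and $g(\zeta^n)\to g(\zeta)$ in $L^1(0,t)$, boundedly. By Lemma \ref{sde}(b) the terminal states converge in $L^2$, so \eqref{mod} gives $Q^{L,n}_tu\uparrow Q^L_tu$.

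For the horizon $t+r$, carry out the same construction separately on $[0,t]$ and on $[t,t+r]$.
\end{proof}

Each of our operators is a supremum of expectations. By monotone convergence, each commutes with increasing limits within $\cC$. Hence
\begin{equation}\label{semiL}
Q^L_{t+r}u=\sup_{n,m}Q^{L,n}_tQ^{L,m}_ru=\sup_nQ_t^{L,n}Q^L_ru=Q^L_tQ^L_ru .
\end{equation}
In the same way, $Q_{t+r}u=\sup_{L,L'<\infty}Q^L_tQ^{L'}_ru=Q_tQ_ru$. Together with Lemma \ref{space}, this proves Theorem \ref{semi}.\qed

\subsection{Rescaling the Horizon}

\begin{prop}\label{scale}
Let $t\in(0,1]$, $\theta\in[1/2,1]$ and $z\in K$.
\begin{itemize}
\item[\rm(i)] $|V_{\theta t}(z)-V_t(z)|\le\omega(1-\theta)$.
\item[\rm(ii)] For each integer $k\ge1$ there is $C$, independent of $t$, $\theta$ and $z$, such that for $\varepsilon\in(0,1]$,
\[
V_t(w,\varphi,s)\le V_{\theta t}(w,\varphi,se^\varepsilon)+C\Big(\frac{1-\theta}{\varepsilon}\Big)^k .
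\]
\end{itemize}
\end{prop}

\begin{proof}
We may assume $s>0$. Put $x=\log s$. By Proposition \ref{approx}, we can compute $V_{\theta t}$ with the filtration $(\mathcal F_{r/\theta})_r$ and the Brownian motion $(\sqrt\theta B_{r/\theta})_r$. Changing time back to $[0,t]$ gives
\begin{equation}\label{resc}
V_{\theta t}(z)=\sup_{\zeta\in\cA_t(\varphi/\theta)}
\E\big[u\big(\Theta_\zeta(X^{\theta,x,\theta g(\zeta)})\big)\big],
\end{equation}
where
\[
\Theta_\zeta(Y)=\Big(w+\theta\int_0^tf(\zeta_r)e^{Y_r}dr,\ \varphi-\theta\int_0^t\zeta_r\,dr,\ e^{Y_t}\Big).
\]

\emph{Step 1.} Let $\zeta\in\cA_t(\varphi)\subset\cA_t(\varphi/\theta)$, let $Z_t$ be its terminal state in \eqref{state}, and put $\gamma=g(\zeta)$. By Lemma \ref{sde}(c), the vector $\Theta_\zeta(X^{\theta,x,\theta\gamma})$ dominates $\Theta_\zeta(X^{\theta,x,\gamma})$. By Lemma \ref{sde}(b) and $\int_0^t f(\zeta_r)\,dr\le\varphi$, the latter is within $C(1-\theta)$ of $Z_t$ in $L^2$. The constant does not depend on $\zeta$, because the two log-prices now compared carry the same impact $\gamma$. Thus $V_{\theta t}\ge V_t-\omega(1-\theta)$.

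\emph{Step 2.} By Proposition \ref{approx} for the rescaled basis, the supremum in \eqref{resc} can be restricted to step strategies for the partitions $\pi_m$, $m\ge1$. Fix such a $\zeta$ and put $\gamma=g(\zeta)$. For $n\ge m$, let $\chi_n$ be the indicator of the union of the initial $\theta$-fractions of the intervals of $\pi_n$.

The strategy $\chi_n\zeta$ sells exactly $\theta\int_0^t\zeta_r\,dr\le\varphi$ shares, so it belongs to $\cA_t(\varphi)$. Also $f(\chi_n\zeta)=\chi_nf(\zeta)$ and $g(\chi_n\zeta)=\chi_n\gamma$. Since
\[
\Big|\int_0^r(\chi_n(v)-\theta)\gamma_v\,dv\Big|\le2^{-n}\sup\gamma,
\]
Lemma \ref{sde}(b) shows that its log-price converges to $\bar X=X^{1,x,\theta\gamma}$, uniformly on $[0,t]$ and in every $L^p$. The paths of $\bar X$ are continuous, so
\[
\int_0^t(\chi_n(r)-\theta)f(\zeta_r)e^{\bar X_r}\,dr\longrightarrow0
\]
a.s., and in $L^2$ by dominated convergence. The terminal state of $\chi_n\zeta$ therefore converges to $\Theta_\zeta(\bar X)$ in $L^2$. By Lemma \ref{sde}(b), this limit is within $C(1-\theta)$ of $\Theta_\zeta(X^{\theta,x,\theta\gamma})$. Hence $V_t\ge V_{\theta t}-\omega(1-\theta)$, and (i) is proved.

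\emph{Step 3.} Take $\zeta$, $Z_t$ and $\gamma$ as in Step 1, and put
\[
X=X^{1,x,\gamma},\qquad X'=X^{\theta,x+\varepsilon,\theta\gamma},\qquad
\Xi=(X^{\theta,x,\gamma}-X)^* .
\]
Lemma \ref{sde}(c) gives
\[
X'\ge X^{\theta,x,\gamma}+\varepsilon\mathcal E\ge X-\Xi+\varepsilon\mathcal E .
\]
Consider the event $A=\{(\Xi+|\log\theta|)(1/\mathcal E)^*\le\varepsilon\}$. On $A$ we have $\theta e^{X'_r}\ge e^{X_r}$ for all $r\le t$. So $\Theta_\zeta(X')$ dominates $Z_t$ on $A$.

By Lemma \ref{sde}(b), (c) and H\"older's inequality,
\[
\|(\Xi+|\log\theta|)(1/\mathcal E)^*\|_{2k}\le C(1-\theta).
\]
Hence $P(A^c)\le C((1-\theta)/\varepsilon)^{2k}$. Both $u(Z_t)$ and $u(\Theta_\zeta(X'))$ are bounded in $L^2$, uniformly in $\zeta$. Using \eqref{resc} at $(w,\varphi,se^\varepsilon)$, we obtain
\[
\E[u(Z_t)]\le\E[u(\Theta_\zeta(X'))]+CP(A^c)^{1/2}
\le V_{\theta t}(w,\varphi,se^\varepsilon)+C\Big(\frac{1-\theta}\varepsilon\Big)^k .
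\]
Taking the supremum over $\zeta$ proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{conti}}

Lemma \ref{space} and Proposition \ref{scale}(i) give continuity on $(0,1]\times D$. Under [L] the modulus is linear. Since $1-\theta\le|\log\theta|$, iterating Proposition \ref{scale}(i) gives (ii).

We turn to the origin. For $\zeta\in\cA_t(\varphi)$ put $\nu_r=\int_0^r\zeta_v\,dv$, $\Gamma_r=\int_0^rg(\zeta_v)\,dv$ and
\[
\bar Z_t=\Big(w+s\int_0^tf(\zeta_r)e^{-\Gamma_r}dr,\ \varphi-\nu_t,\ se^{-\Gamma_t}\Big).
\]
Since $S=se^{-\Gamma+N}$, Lemma \ref{sde}(a) gives $\|Z_t-\bar Z_t\|_2\le C\sqrt t$. Therefore
\begin{equation}\label{frozen}
\Big|V_t(z)-\sup_{\zeta\in\cA_t(\varphi)}\E[u(\bar Z_t)]\Big|\le\omega(\sqrt t),\qquad z\in K .
\end{equation}
We have $f\le\rho(t)(t^{-1}+\zeta+g)$ and $\int_0^tg(\zeta_r)e^{-\Gamma_r}dr\le1$. It follows that
\begin{equation}\label{cash}
\int_0^tf(\zeta_r)e^{-\Gamma_r}dr\le(2+\varphi)\rho(t).
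\end{equation}

\emph{The case $\alpha+\beta=\infty$.} Here $f/(\zeta+g)\to0$ as $\zeta\to\infty$. For each $\varepsilon>0$ there is thus $M$ with $f\le M+\varepsilon(\zeta+g)$, so $\rho(t)\le Mt+\varepsilon$. Hence $\rho(t)\to0$. By \eqref{frozen}, \eqref{cash} and the admissibility of $\zeta\equiv0$,
\[
u(z)-\omega(\sqrt t)\le V_t(z)\le u\big(w+s(2+\varphi)\rho(t),\varphi,s\big)+\omega(\sqrt t).
\]
This proves the convergence in (i) and the first estimate in (iii).

\emph{The case $\alpha+\beta<\infty$.} Choose $\zeta_k\to\infty$ with $g(\zeta_k)/\zeta_k\to\alpha$. For $\nu\le\varphi$ and large $k$, sell at speed $\zeta_k$ during $[0,\nu/\zeta_k]$ and then stop. As $k\to\infty$, the vector $\bar Z_t$ tends to the argument of $u$ in \eqref{J}. So $V_t\ge Ju-\omega(\sqrt t)$ on $K$.

Conversely, for each $\varepsilon>0$ there is $M$ with
\[
g(\zeta)\ge\alpha\zeta-(\varepsilon\zeta+M),\qquad f(\zeta)\le e^{-\beta}\zeta+(\varepsilon\zeta+M).
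\]
Put $\eta=\varepsilon\varphi+Mt$. For every strategy we have $e^{-\Gamma_r}\le e^\eta e^{-\alpha\nu_r}$, and hence
\[
\int_0^tf(\zeta_r)e^{-\Gamma_r}dr\le\eta+e^{\eta}e^{-\beta}\int_0^{\nu_t}e^{-\alpha y}dy .
\]
Thus $u(\bar Z_t)\le Ju(w+s\eta,\varphi,se^\eta)$. The function $Ju$ is continuous. Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ in \eqref{frozen} gives $V_t\to Ju$ uniformly on $K$. For $u=w$ we have $Ju>u$ on $D^\circ$, which completes the proof of (i).

Finally, let $u=w$ and $z\in D^\circ$. By \eqref{cash},
\[
V_t-w\le s(2+\varphi)\rho(t)\sup_\zeta\E[e^{N^*}]\le C\rho(t).
\]
For the lower bound, sell at a constant speed $\zeta$ until the time
\[
\tau=\frac{\varphi\wedge1}{t^{-1}+\zeta+g(\zeta)}\le t .
\]
This strategy is admissible and has $\Gamma\le1$. By Jensen's inequality, its expected proceeds are at least $se^{-1-\sup|b|}f(\zeta)\tau$. Taking the supremum over $\zeta$ finishes the proof of (iii).\qed

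\subsection{Proof of Theorem \ref{visc}}

\emph{Step 1: bounded speeds.} Let $L<\infty$, and suppose that $V^L-\psi$ has a local maximum at $y=(t,z)\in(0,1]\times D^\circ$. We claim that
\begin{equation}\label{subL}
\partial_t\psi(y)\le\max_{0\le\zeta\le L}\cL^\zeta\psi(y).
\end{equation}
We may assume that the maximum is $0$ and that $\psi$ has compact support in $(0,1]\times D^\circ$. By Lemma \ref{sde}(a), the probability that $Z$ leaves a given neighbourhood of $z$ before time $h$ is $O(h^4)$, uniformly over $\cA^L_h(\varphi)$. So \eqref{semiL}, the Cauchy--Schwarz inequality and It\^o's formula give
\begin{align*}
0&\le\sup_{\zeta\in\cA^L_h(\varphi)}\E[\psi(t-h,Z_h)-\psi(y)]+O(h^2)\\
&\le h\Big(-\partial_t\psi(y)+\max_{0\le\zeta\le L}\cL^\zeta\psi(y)\Big)+o(h).
\end{align*}
This proves \eqref{subL}.

Now suppose that $V-\psi$ has a local minimum at $y$. A constant speed $\zeta$ is admissible on $[0,h]$ for small $h$, and Theorem \ref{semi} gives $V_t(z)\ge\E[V_{t-h}(Z_h^{z,\zeta})]$. The same computation yields $\partial_t\psi(y)\ge\cL^\zeta\psi(y)$. Thus $V$ is a supersolution of both equations.

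\emph{Step 2: proof of {\rm(i)}.} Let $V-\psi$ have a local maximum $0$ at $y=(t,z)$. After adding $|\cdot-y|^4$ to $\psi$, we may assume that the maximum is strict. By Dini's theorem, $V^L\to V$ locally uniformly on $(0,1]\times D$. Hence, for large $L$, the function $V^L-\psi$ has a local maximum at a point $y_L$, with $y_L\to y$.

By \eqref{subL}, $G[\psi](y_L)\le0$. The weights $1$, $f$, $\zeta$ and $g$, divided by $1+\zeta+g$, all lie in $[0,1]$. So $G$ is a continuous function of $z$ and of the derivatives, and $G[\psi](y)\le0$. This proves (i).

For (ii), assume [S] and keep $\psi$, $y$ and $y_L$ as above. Let $q$ and $q^L$ be the values of $(s\partial_w\psi,\partial_\varphi\psi,s\partial_s\psi)$ at $y$ and at $y_L$. Since $V$ and $V^L$ are non-decreasing in the state variables, $q$ and $q^L$ lie in $[0,\infty)^3$. We distinguish two cases.

\emph{Step 3: the case $q_3>0$.} The function
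\[
H(p)=\sup_{\zeta\ge0}\{f(\zeta)p_1-\zeta p_2-g(\zeta)p_3\}
\]
is subadditive and positively homogeneous. By [S], it is finite when $p_2\ge0$ and $p_3>0$.

Fix $\delta\in(0,1)$ and put $p^L=q^L-(1-\delta)q$, so that $p^L\to\delta q$. For large $L$ we have $p_1^L\le\delta(q_1+1)$ and $p^L_3\ge\delta q_3/2$. We also have $p^L_2\ge0$: this follows from the convergence if $q_2>0$, and from $q_2^L\ge0$ if $q_2=0$. Therefore
\[
H(q^L)\le(1-\delta)H(q)+\delta H(q_1+1,0,q_3/2).
\]
By \eqref{subL}, $\partial_t\psi(y_L)\le\cL^0\psi(y_L)+H(q^L)$. Letting $L\to\infty$ and then $\delta\downarrow0$, we obtain
\[
\partial_t\psi(y)\le\cL^0\psi(y)+H(q)=\sup_{\zeta\ge0}\cL^\zeta\psi(y).
\]

\emph{Step 4: the case $q_3=0$.} For small $\varepsilon>0$,
\[
\psi(t,w,\varphi,s+\varepsilon)\ge V_t(w,\varphi,s+\varepsilon)\ge V_t(z)=\psi(y).
\]
Since $\partial_s\psi(y)=0$, this gives $\partial_s^2\psi(y)\ge0$. Hence $\cL^0\psi(y)\ge0$.

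Apply Proposition \ref{scale}(ii) with $\theta=1-h$, $\varepsilon=h^{2/3}$ and $k=6$. Using $\partial_s\psi(y)=0$ again, we find that as $h\downarrow0$,
\begin{align*}
\psi(y)=V_t(z)&\le\psi\big(t-th,w,\varphi,se^{h^{2/3}}\big)+Ch^2\\
&=\psi(y)-th\,\partial_t\psi(y)+O(h^{4/3})+o(h).
\end{align*}
It follows that $\partial_t\psi(y)\le0\le\cL^0\psi(y)\le\sup_{\zeta\ge0}\cL^\zeta\psi(y)$. This completes the proof of (ii).\qed

\subsection{Proofs of Theorem \ref{unique} and Corollary \ref{dich}}

\emph{Step 1: a strict supersolution.} Fix $R>0$ and put $O=\{z\in D:w>-R,\ \varphi<R\}$. Choose an integer $n\ge2$ larger than the growth exponents of $v$ and $v'$ on $D_R$. On $O$ define
\[
\Lambda_0=1+(w+R+\varphi s)^n+s^n+\frac1{w+R}+\frac1{R-\varphi}.
\]
Since $|\hat\sigma(s)|+|\hat b(s)|\le Cs$ and $\varphi s\le w+R+\varphi s$, there is $\kappa\ge1$ with $\cL^0\Lambda_0\le(\kappa-1)\Lambda_0$.

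The first-order operator $\cL^\zeta-\cL^0$ sends $w+R+\varphi s$ to $(f-\zeta)s-g\varphi s\le0$. Applied to the last three terms of $\Lambda_0$, it gives at most $-ngs^n$, $0$ and $-\zeta/R^2$, respectively. Hence $\Lambda=e^{\kappa t}\Lambda_0$ satisfies
\[
\partial_t\Lambda-\cL^\zeta\Lambda\ge1+R^{-2}\zeta+s^ng(\zeta),
\qquad\text{so}\qquad G[\Lambda]\ge\min\{1,R^{-2},s^n\}.
\]
The operator $G$ is superadditive and positively homogeneous. So for $\varepsilon>0$, the function $v''=v'+\varepsilon\Lambda$ satisfies
\begin{equation}\label{strict}
G[v'']\ge\varepsilon\min\{1,R^{-2},s^n\}
\end{equation}
in the viscosity sense on $(0,1]\times(O\cap D^\circ)$.

\emph{Step 2: doubling the variables.} Suppose that $v-v''$ is positive somewhere in $[0,1]\times O$. This function is upper semicontinuous, and it tends to $-\infty$ as $w\downarrow-R$, $\varphi\uparrow R$ or $w+s\to\infty$. It therefore attains a positive maximum at some point $\hat y$. By the boundary inequality, $\hat y\in(0,1]\times(O\cap D^\circ)$.

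Let $\mathcal N$ be a compact neighbourhood of $\hat y$ relative to this set. On $\mathcal N$, the right side of \eqref{strict} is at least some $c>0$, and $\hat\sigma$ and $\hat b$ are Lipschitz continuous. Let $(y_k,y'_k)$ maximise
\[
v(y)-|y-\hat y|^4-v''(y')-\tfrac k2|y-y'|^2
\]
over $\mathcal N\times\mathcal N$. By \cite[Lemma 3.1]{CIL}, $y_k,y_k'\to\hat y$ and $k|y_k-y'_k|^2\to0$. Put $p=k(y_k-y'_k)\in\R^4$.

We apply the theorem of sums \cite[Theorem 3.2]{CIL}, which holds on locally compact sets, treating $t$ as one of the four variables. It gives symmetric matrices $X,Y$ with
\[
\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le3k\begin{pmatrix}I&-I\\-I&I\end{pmatrix},
\]
such that $(p,X)$ lies in the closed superjet of $v-|\cdot-\hat y|^4$ at $y_k$, and $(p,Y)$ lies in the closed subjet of $v''$ at $y'_k$.

Write $G(y,p,X)$ for the left side of \eqref{NHJB} evaluated on a jet. It is continuous, and it is Lipschitz in $(p,X)$ uniformly for $y\in\mathcal N$. The first two derivatives of $|\cdot-\hat y|^4$ at $y_k$ tend to zero. Hence, for large $k$,
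\[
G(y_k,p,X)\le o(1),\qquad G(y_k',p,Y)\ge c .
\]
Let $s$ and $s'$ be the price coordinates of $y_k$ and $y'_k$. A difference of infima is at most the supremum of the differences, so
\begin{align*}
c-o(1)&\le\sup_{\zeta\ge0}\frac{1}{1+\zeta+g(\zeta)}
\Big\{\tfrac12\big(\hat\sigma(s)^2X_{ss}-\hat\sigma(s')^2Y_{ss}\big)\\
&\qquad\qquad+(\hat b(s)-\hat b(s'))p_s+(s-s')\big(f(\zeta)p_w-g(\zeta)p_s\big)\Big\}\\
&\le Ck|y_k-y'_k|^2 .
\end{align*}
In the last line we used $f(\zeta)\le\zeta$ and $\hat\sigma(s)^2X_{ss}-\hat\sigma(s')^2Y_{ss}\le3k(\hat\sigma(s)-\hat\sigma(s'))^2$. The right side tends to zero, which is a contradiction. Thus $v\le v'+\varepsilon\Lambda$ on $[0,1]\times O$. Letting $\varepsilon\downarrow0$ and then $R\to\infty$ proves the comparison principle.

\emph{Step 3: the characterisation.} Consider the function equal to $V$ for $t>0$ and to $Ju$ for $t=0$. By Theorem \ref{conti} and Lemma \ref{space}, it is continuous, has polynomial growth and satisfies \eqref{lateral}. By Theorem \ref{visc}, it solves \eqref{NHJB}, and under [S] it solves \eqref{HJB}. Every solution of \eqref{HJB} solves \eqref{NHJB}, so comparison gives uniqueness for both equations. This proves Theorem \ref{unique}.\qed

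\medskip
In Corollary \ref{dich}, (a) implies [S] by Remark \ref{rem_S}. Theorem \ref{unique} then gives (b) and the last assertion.

Conversely, let $v$ be a solution as in (b) for $u=w$. For $L<\infty$, the function $V^L$ is continuous on $[0,1]\times D$ and has the same boundary values as $v$. It is a subsolution by \eqref{subL}. Comparison gives $V^L\le v$, and hence $V\le v$. Letting $t\downarrow0$, we obtain $Ju\le u$. By \eqref{J}, this is impossible if $\alpha+\beta<\infty$.\qed

\subsection{Proof of Theorem \ref{formula}}

Put $M_r=e^{\sigma B_r-\sigma^2r/2}$ and $\xi_r=\int_0^r(\tilde\mu+g(\zeta_v))\,dv$. Then $S_r=sM_re^{-\xi_r}$. Since $M$ is a martingale,
\begin{equation}\label{RN}
\E[W_t]-w=s\,\E\Big[M_t\int_0^tf(\zeta_r)e^{-\xi_r}dr\Big].
\end{equation}
For $\lambda,c\ge0$, the change of variable $\xi=\xi_r$ gives, pathwise,
\begin{align*}
\int_0^tf(\zeta_r)e^{-\xi_r}dr
&\le\lambda\varphi+ct+\int_0^t\big(f(\zeta_r)e^{-\xi_r}-\lambda\zeta_r-c\big)^+dr\\
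&\le\lambda\varphi+ct+\Psi(\lambda,c).
\end{align*}
This proves the upper bound.

For the lower bound, define a \emph{plan} to be a finite, possibly empty, family of disjoint bounded intervals $I_j\subset[0,\infty)$ together with speeds $\zeta_j\ge0$. To a plan we associate the vector
\[
(\tau,\nu,\varrho)=\sum_j\frac1{\tilde\mu+g(\zeta_j)}\int_{I_j}\big(1,\ \zeta_j,\ f(\zeta_j)e^{-\xi}\big)\,d\xi .
\]
Order the intervals from left to right, and sell successively at speed $\zeta_j$ for a time $|I_j|/(\tilde\mu+g(\zeta_j))$. This takes time $\tau$ and uses $\nu$ shares. During the $j$th stage, $\xi_r$ runs through a translate of $I_j$ to the left. By \eqref{RN}, the expected proceeds are at least $s\varrho$.

Let $\mathcal K$ be the closure of the set of these vectors. Given two plans, keep the first on $\bigcup_{i\ge0}[2i/k,(2i+1)/k)$ and the second on the complement. As $k\to\infty$, the vector of the resulting plan tends to the midpoint of the two original vectors. So $\mathcal K$ is convex. Consequently
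\[
\Pi(t,\varphi)=\sup\{\varrho:(\tau,\nu,\varrho)\in\mathcal K,\ \tau<t,\ \nu<\varphi\}\in[0,\varphi]
\]
is concave and non-decreasing on $(0,\infty)^2$. Moreover, $V_t\ge w+s\Pi(t,\varphi)$ for $t\le1$.

Let $(c,\lambda)\in[0,\infty)^2$ be a supergradient of $\Pi$ at $(t,\varphi)$. For each plan and each $\eta>0$ we have $\varrho\le\Pi(\tau+\eta,\nu+\eta)$. Using the supergradient inequality and letting $\eta\downarrow0$, we get
\begin{equation}\label{dual}
\varrho-c\tau-\lambda\nu\le\Pi(t,\varphi)-ct-\lambda\varphi .
\end{equation}

In the definition of $\Psi(\lambda,c)$, restrict $\zeta$ to a finite set and $\xi$ to a bounded interval. The integrand is then the maximum of zero and finitely many affine functions of $e^{-\xi}$. Its integral therefore equals $\varrho-c\tau-\lambda\nu$ for some plan. Let the finite sets increase to a dense subset of $[0,\infty)$, and let the intervals increase to $[0,\infty)$. By monotone convergence and \eqref{dual},
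\[
\lambda\varphi+ct+\Psi(\lambda,c)\le\Pi(t,\varphi).
\]
This gives the lower bound and shows that the minimum is attained.\qed

\end{document}
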